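\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\nz}{\operatorname{nz}}
\newcommand{\rank}{\operatorname{rank}}
\newenvironment{pf}{\noindent{\bf Proof:}\\}{\hfill$\Box$\par\medskip}

\title{\bf Matrices Sparser than the Jordan\\ and Rational Normal Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Jordan block of order $n$ with a nonzero eigenvalue has $2n-1$ nonzero
entries. We show that, over any field, it is similar to a matrix with only
\[ n+O(\sqrt n\,\log^3 n) \]
nonzero entries. The leading term is optimal. More generally, a matrix with
$o(n)$ distinct eigenvalues, all of geometric multiplicity $o(n)$, is similar
over its field of coefficients to a matrix with at most $n+o(n)$ nonzero
entries. Both conditions are necessary when the characteristic is 0, the
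distinct eigenvalues are algebraically independent and no elementary divisor
has degree 1. The method is to hide a fast linear algorithm in the
subdiagonal of a companion matrix by a change of basis.
\end{abstract}

\section{Introduction}

Let $K$ be a field, $Q$ a monic irreducible polynomial of degree $d$, and
$C_Q$ its companion matrix (ones on the subdiagonal, coefficients in the last
column). To an elementary divisor $Q^k$, Parisse and Vaughan attach the
{\em pseudo-rational} block of order $n=kd$
\[ \left(\begin{array}{cccc}
C_Q & E & & \\
 & C_Q & \ddots & \\
 & & \ddots & E\\
 & & & C_Q
\end{array}\right) \]
where $E$ has a single 1, in its upper right corner. For $Q=x-\lambda$ this is
the Jordan block $J_n(\lambda)$. If no coefficient of $Q$ vanishes, the block
has $2n-1$ nonzero entries. They describe the resulting normal form, in
passing, as the one with the most zeros. We ask how close to the truth this is.

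Write $\nz(A)$ for the number of nonzero entries of $A$. It is at least the
rank, so we define the {\em excess} of $A$ by
\[ e(A)=\min_{P\in GL_n(K)} \nz(PAP^{-1})-\rank A\ \geq 0 . \]
For an invertible block, the form above gives $e\leq n-1$.

There are good reasons to expect this to be about right. The complex Jordan
form has the fewest nonzero {\em off-diagonal} entries in its class
(Brualdi-Pei-Zhan), and the companion matrix of a generic polynomial cannot be
improved (Ma-Zhan). When the diagonal is counted, the complex Jordan form is
still the sparsest up to order 3. Exceptions appear in order 4, where the
companion matrix of $(x^2-1)^2$ has 5 nonzero entries instead of 6 (see the
San Jos\'e thesis, and Natonson-Wadhwa, who also give larger examples). We know
of no earlier improvement in characteristic 0 for a single Jordan block, or for
a repeated generic factor.

We show that in both cases almost all of the excess can be removed. Section
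\ref{sec:jordan} introduces the construction on one Jordan block with
$\lambda\neq0$. This block is never the sparsest matrix of its class for
$n\geq6$, and its excess is $O(\sqrt n\log^3n)$ (Theorem \ref{th:jordan}). Our
lower bound in characteristic 0 is only logarithmic, while in characteristic 2
we find the exact value (Theorem \ref{th:lowjordan}).

Section \ref{sec:rational} turns to the rational forms. In characteristic 0, a
factor of degree $d$ repeated up to $d^{1/12}$ times has excess
$O_\varepsilon(d^{1+\varepsilon})$, hardly more than one generic copy (Theorem
\ref{th:repeat}). Over any field, if $A$ has $\nu$ distinct nonzero
eigenvalues and $g$ is the largest of their geometric multiplicities, then
\[ e(A)=O\left(n^{31/32}(\nu+g)^{1/32}\right) \]
(Theorem \ref{th:general}). Under the genericity assumptions of the abstract,
we also have $e(A)\geq(\nu+g)/5$ (Theorem \ref{th:lowgeneral}).

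Several ingredients are borrowed. Arranging the coefficients of a polynomial
in a rectangle is the baby-step giant-step method of Paterson-Stockmeyer. It
was combined with fast matrix products by Brent-Kung, and with fast evaluation,
for hypergeometric terms, by Chudnovsky-Chudnovsky. Computing in registers
that already hold other data, then cancelling the effect of these data, is the
idea of Ben-Or and Cleve and of catalytic computation (Buhrman et al.). Our
contribution is to carry out such a computation by a similarity, without
increasing the order of the matrix (Theorem \ref{th:hide}).

Eigenvalues are taken in an algebraic closure of $K$, but all similarities are
over $K$. The constants in $O(\cdot)$ are absolute, unless a subscript says
otherwise.

\section{A single Jordan block}\label{sec:jordan}

For $\lambda\neq0$, the block $J_n(\lambda)$ is similar to $\lambda J_n(1)$,
so it is enough to consider $\lambda=1$.

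\subsection{A small case}\label{sec:small}
The matrix
\[ B=\left(\begin{array}{rrrrrr}
0&-1&0&0&0&0\\
1&6&0&-64&0&0\\
0&1&0&-14&0&-1\\
0&0&1&0&0&0\\
0&0&0&1&0&0\\
0&0&0&0&1&0
\end{array}\right) \]
has characteristic polynomial
\[ (x^2-6x+1)(x^4+14x^2+1)+64x^3=(x-1)^6 . \]
It is upper Hessenberg with ones on the subdiagonal, so the first basis vector
is cyclic. Hence $B$ is similar to $J_6(1)$, and it has at most 10 nonzero
entries instead of 11.

To go further, we first need a way of assembling such savings.

\subsection{Gluing companion matrices}
The polynomials $f,f_1,f_2,\dots$ of this section are monic and nonconstant,
with nonzero constant term. Let $C=C_{f_1}\oplus\dots\oplus C_{f_w}$, and let
$\alpha_a$ and $\omega_a$ be the first and the last index of the $a$-th block.
An invertible matrix $P$ is {\em admissible} if, for every $a$, its column
$\alpha_a$ and its row $\omega_a$ are those of the identity. Admissible
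matrices form a group. Put
\[ e^*(f_1,\dots,f_w)=\min_{P\ \rm admissible}\nz(PCP^{-1})-\sum_a\deg f_a . \]
This number is at least $e(C)$. It does not depend on the order of the list,
and it is subadditive when two lists are concatenated.

An upper Hessenberg matrix with ones on the subdiagonal and characteristic
polynomial $f$ is equal to $PC_fP^{-1}$ with $P$ admissible. Indeed we can
take for $P$ the Krylov matrix of the first basis vector, which is upper
unitriangular. In particular $e^*((x-1)^6)\leq4$.

\begin{lemma}\label{le:glue}
The following inequalities hold:
\begin{itemize}
\item[(a)] $e^*(f)\leq\deg f-1$;
\item[(b)] $e^*(f_1f_2,f_3,\dots,f_w)\leq e^*(f_1,f_2,f_3,\dots,f_w)+1$;
\item[(c)] $e^*(f(x^t))\leq e^*(f)$ for every $t\geq1$.
\end{itemize}
\end{lemma}
\begin{pf}
For (a), take $P=I$.

For (b), let $E$ have a single 1, at $(\alpha_2,\omega_1)$. In $C+E$, the first
two blocks merge into a Hessenberg block with ones on the subdiagonal and
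characteristic polynomial $f_1f_2$. So $C+E$ is an admissible conjugate of
$C_{f_1f_2}\oplus C_{f_3}\oplus\cdots$. A matrix $P$ that is admissible for the
old list is admissible for the new one, and it satisfies $PEP^{-1}=E$.
Therefore $\nz(P(C+E)P^{-1})\leq\nz(PCP^{-1})+1$.

For (c), split the basis $(x^{it+j})$ of $K[x]/(f(x^t))$ into $t$ parts
according to $j=0,\dots,t-1$. Multiplication by $x$ sends each part to the next
by an identity matrix, and the last to the first by $C_f$. Apply the same
admissible $P$ to all parts. This change of basis is admissible, keeps the
identity blocks, and replaces $C_f$ by $PC_fP^{-1}$.
\end{pf}

Cutting $(x-1)^n$ into factors of degrees 6 and 1, we already obtain
\[ e(J_n(1))\leq n-1-\lfloor n/6\rfloor . \]

\subsection{Moving the coefficients}
We now fix
\[ f=x^D-\sum_{l=1}^Dc_l\,x^{D-l} \]
and let $C$ be the direct sum of $w$ copies of $C_f$. Only $w=1$ is needed for
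a Jordan block; the general case will serve in section \ref{sec:rational}.

A coordinate is a pair $(q,a)$, where $0\leq q<D$ is its {\em position} and
$1\leq a\leq w$ is its {\em copy}. Grouping coordinates by position, we cut
matrices into $w\times w$ blocks. Let $S$ be the shift, which has identity
blocks at $(q+1,q)$ and zeros elsewhere.

The coefficients of a companion matrix may be spread along the diagonals of a
rectangle. This is known (see Eastman et al., and Dopico et al. for blocks).
We give the proof because we need admissibility.

\begin{lemma}\label{le:move}
Let $0\leq q_0<D$. Let $R$ be a matrix whose block $R_{jq}$ vanishes unless
$j\leq q_0\leq q$, and suppose that
\begin{equation}\label{eq:diag}
\sum_{q-j+1=l}R_{jq}=c_lI_w\qquad(1\leq l\leq D).
\end{equation}
Then $S+R=PCP^{-1}$ with $P$ admissible.
\end{lemma}
\begin{pf}
Put $B=S+R$. Let $V_q$ be the $q$-th block column of the identity, and
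$V_D=0$. We have $BV_q=V_{q+1}+\sum_jV_jR_{jq}$. This gives first $V_j=B^jV_0$
for $j\leq q_0$, and then, for all $q<D$,
\[ V_{q+1}=BV_q-\sum_jB^jV_0R_{jq}. \]
Unrolling this recurrence, we get
\[ 0=V_D=B^DV_0-\sum_{j,q}B^{D-1-q+j}V_0R_{jq}=f(B)V_0 . \]
So $P=(V_0,BV_0,\dots,B^{D-1}V_0)$ satisfies $BP=PC$. It is block upper
triangular with identity diagonal blocks, hence admissible.
\end{pf}

\subsection{Hiding a circuit in the shift}
A {\em linear circuit} is an acyclic directed graph with edge weights in $K$.
Some nodes without incoming edges are marked as inputs, and some other nodes
without outgoing edges are marked as outputs. The circuit computes the matrix
whose entry (output $v$, input $u$) is the sum, over all paths from $u$ to $v$,
of the product of the weights. Its {\em size} is the number of nodes plus the
number of edges, and its {\em depth} is the length of a longest path. Reversing
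all edges gives a circuit for the transposed matrix.

Given an integer $m$, put $r=\lfloor D/m\rfloor-3$ and $s_i=(i+2)m$. We arrange
most of the coefficients of $f$ in the $m\times r$ matrix
\begin{equation}\label{eq:M}
M=(c_{s_i-j})_{0\leq j<m,\ 1\leq i\leq r}.
\end{equation}
Every index $l$ with $2m<l\leq s_r$ occurs exactly once, and
$D-2m<s_r\leq D-m$.

\begin{theorem}\label{th:hide}
Suppose that the map $Z\mapsto MZ$, from $K^{r\times w}$ to $K^{m\times w}$, has
a linear circuit of size $\sigma$ and depth less than $h$, where the integer $h$
satisfies
\begin{equation}\label{eq:room}
12h\leq m\leq D/8,\qquad 12h\sigma\leq Dw .
\end{equation}
Then, for $w$ copies of $f$, we have $e^*(f,\dots,f)\leq6\sigma$.
\end{theorem}
\begin{pf}
We lend to each node of the circuit a short stretch of the shift. We then choose
a dense $R$ satisfying (\ref{eq:diag}), which becomes sparse after a change of
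basis on these stretches. Inputs are labelled $(i,a)$ and outputs $(j,a)$, like
the entries of $Z$ and $MZ$.

{\em Step 1: the tracks.}
A {\em track} is a set of $2h+1$ coordinates of the same copy, with consecutive
positions. We number them from $0$ to $2h$. To the input $(i,a)$ we give the
track of copy $a$ with positions $s_i-h,\dots,s_i+h$.

For $1\leq i\leq r$, each copy still has $m-2h-1$ free positions strictly
between $s_{i-1}+h$ and $s_i-h$. They can hold
\[ \left\lfloor\frac m{2h+1}\right\rfloor-1\geq\frac m{3h}-2\geq\frac m{6h} \]
disjoint tracks. Since $r\geq D/m-4\geq D/(2m)$, there is room for at least
$Dw/(12h)\geq\sigma$ further tracks. Thus every node receives its own track, and
all tracks lie within the positions $2m,\dots,D-2$.

The {\em slice} $t$ is the set of the coordinates numbered $t$ in these tracks.
It is indexed by the nodes. For $1\leq t\leq2h$, the shift $S$ maps slice $t-1$
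to slice $t$ by the identity matrix.

{\em Step 2: two path matrices.}
Let $N_{vu}$ be the weight of the edge $u\to v$, and let $N'$ be $N$ with the
columns of the inputs replaced by zero. Put
\[ U=(I-N)^{-1},\qquad U'=(I-N')^{-1}. \]
The entries of $U$ and $U'$ are sums over paths. A path that does not start at
an input never meets one. Hence, for an output $v=(j,a)$,
\begin{equation}\label{eq:cancel}
U_{vu}-U'_{vu}=\left\{\begin{array}{ll}
c_{s_i-j}&\mbox{if $u$ is an input $(i,a)$ with the same $a$,}\\
0&\mbox{for every other node $u$.}
\end{array}\right.
\end{equation}
Call {\em level} of a node the length of a longest path ending there. Let $N_t$
keep only the rows of $N$ of level $t$, so that $N=N_1+\dots+N_{h-1}$. Levels
increase along edges, so $N_tN_{t'}=0$ for $t\leq t'$. It follows that
$I-N=(I-N_1)\cdots(I-N_{h-1})$ and
\[ U=(I+N_{h-1})\cdots(I+N_1). \]
Using the same levels, we get the same formula for $U'$ with matrices $N'_t$.

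{\em Step 3: the dense matrix.}
Define $R$ by the following entries.
\begin{itemize}
\item For $l\leq2m$, put $R_{2m-l,\,2m-1}=c_lI_w$. For $l>s_r$, put
$R_{D-l,\,D-1}=c_lI_w$. These {\em direct} entries number at most $4mw$.
\item For each output $v=(j,a)$, write row $v$ of $U$ in row $(j,a)$ of $R$, in
the columns of slice $h-1$.
\item For each output $v=(j,a)$, write row $v$ of $-U'$ in row $(j+h,a)$ of $R$,
in the columns of slice $2h-1$.
\end{itemize}
All rows used have position at most $q_0=2m-1$, and all columns used have
position at least $q_0$.

The entry $-U'_{vu}$ lies $h$ positions below and $h$ positions to the right of
$U_{vu}$, with the same pair of copies. So the two are added together in
(\ref{eq:diag}). By (\ref{eq:cancel}) they cancel, unless $u$ is an input
$(i,a)$. In that case $U_{vu}$ is in a column of position $q=s_i-1$, and the pair
contributes $c_{s_i-j}$ to the entry $(a,a)$ of the sum with $l=s_i-j$. The
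direct entries supply the other values of $l$. Thus (\ref{eq:diag}) holds, and
$S+R$ is an admissible conjugate of $C$ by Lemma \ref{le:move}.

{\em Step 4: the change of basis.}
For $0\leq t<h$, put
\[ T_t=(I+N_t)\cdots(I+N_1),\qquad T_{h+t}=(I+N'_t)\cdots(I+N'_1), \]
and put $T_{2h}=I$. Then $T_0=T_h=I$, $T_{h-1}=U$ and $T_{2h-1}=U'$. Let $T$ act
as $T_t$ on slice $t$, and as the identity outside the tracks. It is admissible,
because the tracks avoid the positions $0$ and $D-1$.

In $TST^{-1}$, the identity matrix from slice $t-1$ to slice $t$ becomes
$T_tT_{t-1}^{-1}$. For $t=1,\dots,2h$, these matrices are
\[ I+N_1,\ \dots,\ I+N_{h-1},\ I-N,\quad I+N'_1,\ \dots,\ I+N'_{h-1},\ I-N'. \]
The other ones of $S$ join coordinates lying outside the tracks or in the slices
$0$ and $2h$, so they do not change. Hence $\nz(TST^{-1})\leq Dw+4\nz(N)$.

The nonzero rows of $R$ are outside the tracks, so $TRT^{-1}=RT^{-1}$. The direct
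entries do not change. Each row of $U$ is multiplied by $U^{-1}$, and each row of
$-U'$ by $U'^{-1}$, so each of them leaves a single entry $\pm1$. Hence
$\nz(TRT^{-1})\leq6mw$.

The circuit has $mw$ outputs, so $\nz(N)+mw\leq\sigma$. Therefore
$T(S+R)T^{-1}$ has at most $Dw+6\sigma$ nonzero entries.
\end{pf}

\subsection{Binomial coefficients}
It remains to find a small circuit when $f=(x-1)^n$. We use the algorithm of
Cantor-Kaltofen. Over any field, it multiplies two polynomials of degree at most
$k$ by a bilinear circuit of size $O(k\log k\log\log k)$ and depth $O(\log^2k)$
(this crude depth bound is enough here). When one factor is fixed, the circuit
becomes linear.

\begin{theorem}\label{th:jordan}
For every field $K$, every nonzero $\lambda\in K$ and every $n\geq2$, the block
$J_n(\lambda)$ is similar over $K$ to a matrix with $n+O(\sqrt n\log^3n)$ nonzero
entries.
\end{theorem}
\begin{pf}
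We bound $e^*(f)$ for $f=(x-1)^n$. Assume first that the characteristic is 0 or
greater than $n$. By Lemma \ref{le:glue}(a) we may suppose that $n$ is large.
Take $D=n$, $w=1$ and $m=\lceil\sqrt n\,\rceil$, so that $r<m$.

Here $c_l=(-1)^{l+1}\binom nl$, hence $c_{l-1}=c_l\cdot l/(l-n-1)$. Therefore
\[ c_{s_i-j}=\frac{c_{s_i}}{\phi_0(s_i)}\,\phi_j(s_i),\qquad
\phi_j(y)=\prod_{t=0}^{j-1}(y-t)\prod_{t=j}^{m-2}(y-t-n-1). \]
The denominator $\phi_0(s_i)$ is a product of integers between $-n$ and $-1$, so
it is not zero in $K$. Up to a scaling of the outputs, the transpose of $M$ is
thus the composition
\[ (z_j)_j\ \longmapsto\ \Phi=\sum_jz_j\phi_j\ \longmapsto\ (\Phi(s_i))_i . \]

For the first map put, for $0\leq u\leq v<m$,
\[ \Phi_{u,v}=\sum_{j=u}^vz_j\prod_{t=u}^{j-1}(y-t)\prod_{t=j}^{v-1}(y-t-n-1). \]
This polynomial has degree at most $v-u$. We have $\Phi_{u,u}=z_u$,
$\Phi_{0,m-1}=\Phi$ and, with $b=\lfloor(u+v)/2\rfloor$ for $u<v$,
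\[ \Phi_{u,v}=\Phi_{u,b}\prod_{t=b}^{v-1}(y-t-n-1)
+\Phi_{b+1,v}\prod_{t=u}^{b}(y-t). \]
So $\Phi$ is obtained in $O(\log m)$ rounds. Each round consists of additions and
of products by fixed polynomials, of total degree $O(m)$.

The second map is an evaluation at fixed points. We use the remainder tree
(Borodin-Moenck), which reduces $\Phi$ modulo $\prod(y-s_i)$ over each half of the
points, then over each quarter, and so on. A remainder modulo a fixed polynomial
costs two products by fixed polynomials and a subtraction. So we have again
$O(\log m)$ rounds of the same kind.

After transposition, $M$ has a circuit of size $O(m\log^3m)$ and depth
$O(\log^3m)$. Conditions (\ref{eq:room}) hold for large $n$, and Theorem
\ref{th:hide} gives the bound.

In characteristic $p\leq n$, write $n=\sum n_ip^i$ with $0\leq n_i<p$. Then
$f=\prod(x^{p^i}-1)^{n_i}$, and Lemma \ref{le:glue}(b) and (c) give
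\begin{equation}\label{eq:digits}
e^*(f)+1\leq\sum_{n_i>0}\left(e^*((x-1)^{n_i})+1\right).
\end{equation}
By the first case, each term is $O(\sqrt{n_i}\log^3n)$. Since $n_i\leq n/2^i$, we
have $\sum\sqrt{n_i}=O(\sqrt n)$.
\end{pf}

\subsection{A lower bound}
The {\em graph} of a matrix $B$ of order $n$ has vertices $1,\dots,n$ and one edge
for each nonzero entry. Loops and double edges may occur. Its connected
components, directions being ignored, split $B$ into a direct sum.

\begin{theorem}\label{th:lowjordan}
Let $\lambda\neq0$. In characteristic 0, we have
$e(J_n(\lambda))\geq\log_2(n+1)-1$. In characteristic $p$, if the $n_i$ are the
digits of $n$ in base $p$,
\[ \sum_i\log_2(n_i+1)-1\ \leq\ e(J_n(\lambda))\ \leq\ \sum_in_i-1 . \]
For $p=2$ the two bounds coincide.
\end{theorem}
\begin{pf}
Let $B$ be similar to $J_n(\lambda)$, with $n+e$ nonzero entries. Since $B$ is
indecomposable, its graph is connected. Its cycle space over $\mathbb F_2$
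therefore has $2^{e+1}$ elements. If $x^{n-l}$ occurs in $\det(xI-B)$, there is a
union of disjoint directed cycles with exactly $l$ edges, and this is an element of
the cycle space. So $(x-\lambda)^n$ has at most $2^{e+1}$ terms. It has $n+1$ terms
in characteristic 0, and $\prod(n_i+1)$ in characteristic $p$ by Lucas' theorem.

The upper bound follows from (\ref{eq:digits}) and Lemma \ref{le:glue}(a).
\end{pf}

\section{The rational normal forms}\label{sec:rational}

For an arbitrary polynomial, the matrix $M$ of (\ref{eq:M}) has no structure to
exploit. But applying it to $w$ vectors at once is a matrix product, and this costs
less than $w$ separate applications. So repetition alone is enough to save entries.

\subsection{A repeated factor}
Suppose that a bilinear scheme multiplies a $k\times k$ matrix by a $k\times k'$
matrix with at most $\rho$ products, where $k'\leq k$ and $\rho>k^2$. Apply it
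recursively $j$ times, with the left factor fixed. We get a linear circuit for the
product of a fixed $k^j\times k^j$ matrix by a variable $k^j\times k'^j$ matrix. Its
depth is $O(j)$. Its size satisfies $\sigma_j\leq\rho\,\sigma_{j-1}+O(k^{2j})$, so
it is $O(\rho^j)$, with a constant depending on the scheme. Smaller formats are
padded with zeros. We use two published results.
\begin{itemize}
\item Strassen: $k=k'=2$ and $\rho=7$ are possible over any field. We put
$\tau=\log_27<2.81$.
\item Coppersmith: over $\mathbb Q$, $O(k^2\log^2k)$ products suffice when
$k'\leq k^{0.17}$.
\end{itemize}

\begin{theorem}\label{th:repeat}
Let $f$ be monic of degree $D\geq1$, with $f(0)\neq0$. For $w$ copies of $f$:
\begin{itemize}
\item[(a)] $e^*(f,\dots,f)=O(Dw^{\tau-2})$ if $w\leq\sqrt D$;
\item[(b)] $e^*(f,\dots,f)=O_\varepsilon(D^{1+\varepsilon})$ for every
$\varepsilon>0$, if $K$ has characteristic 0 and $w\leq D^{1/12}$.
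\end{itemize}
Under the same assumptions, the same bounds hold for the excess of
$C_{f^{k_1}}\oplus\dots\oplus C_{f^{k_b}}$, whenever $k_1+\dots+k_b=w$.
\end{theorem}
\begin{pf}
Lemma \ref{le:glue}(a) always gives the bound $Dw$. In (a) we may therefore suppose
that $w$ is large. Take $m=w$, and cut the product $MZ$ into
$\lceil r/w\rceil=O(D/w^2)$ products of $w\times w$ matrices. Strassen's scheme,
followed by one layer of sums, gives $\sigma=O(Dw^{\tau-2})$ and $h=O(\log w)$.
Since $\tau<3$ and $D\geq w^2$, conditions (\ref{eq:room}) hold for large $w$, and
Theorem \ref{th:hide} applies.

In (b) we may suppose, for the same reason, that $D$ is large and
$w\geq D^\varepsilon$. Fix $k$ so large that there is a scheme with
$k'=\lceil k^{1/6}\rceil$ and $\rho=k^{2+\varepsilon}$. Take
$m=\lceil\sqrt D\,\rceil$, and the least $j$ with $k^j\geq m$. Then $r<m$ and
$k'^j\geq m^{1/6}\geq w$. We obtain $\sigma=O_\varepsilon(D^{1+\varepsilon/2})$ and
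$h=O_\varepsilon(\log D)$, so (\ref{eq:room}) holds again.

The last assertion follows from fewer than $w$ applications of Lemma
\ref{le:glue}(b).
\end{pf}

When $f$ is irreducible and has no zero coefficient, the pseudo-rational form of
this matrix has $Dw-b$ nonzero entries beyond its rank.

\subsection{Arbitrary matrices}
Let $\nu$ be the number of distinct nonzero eigenvalues of $A$, and $g$ the largest
of their geometric multiplicities ($g=0$ if $\nu=0$).

\begin{theorem}\label{th:general}
For every field $K$ and every $A\in K^{n\times n}$,
\[ e(A)=O\left(n^{31/32}(\nu+g)^{1/32}\right). \]
\end{theorem}
\begin{pf}
The excess is subadditive for direct sums, and it is zero for a nilpotent matrix.
So we may assume that $A$ is invertible. It then has $g$ nonconstant invariant
factors $f_1,\dots,f_g$, ordered so that $f_{a+1}$ divides $f_a$, and
$e(A)\leq e^*(f_1,\dots,f_g)\leq n$. Put $f_a=1$ for $a>g$, and $\mu=\nu+g$. We may
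assume $\mu\leq n$. Let $w=\lfloor(n/\mu)^{1/6}\rfloor$.

We cut the invariant factors into {\em batches}, each made of $w$ copies of one
polynomial, and {\em remainders}. Constant pieces are ignored. Lemma
\ref{le:glue}(b) then glues the pieces back together, at the cost of one entry per
cut.

For $a\leq w^2$, write $f_a=F_a^wG_a$, where all irreducible factors of $G_a$ have
exponent less than $w$. The $w$ copies of $F_a$ form a batch, and gluing them costs
less than $w$. The remainders are the irreducible factors of $G_a$, with their
repetitions. An irreducible polynomial with $\delta$ distinct roots is a polynomial
of degree $\delta$ in some power of $x$. By Lemma \ref{le:glue} it costs at most
$\delta$, gluing included. Apart from the batches themselves, these values of $a$
thus cost at most $w^3+w^3\nu$.

Split the indices $a>w^2$ into consecutive groups $b<a\leq b+w$, where
$b=w^2,w^2+w,\dots$ In such a group write $f_a=f_{b+w}G_a$. The $w$ copies of
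$f_{b+w}$ form a batch. The remainder $G_a$ costs at most
$\deg G_a\leq\deg f_b-\deg f_{b+w}$, gluing included. The sum over all groups
telescopes, and is at most $w\deg f_{w^2}\leq n/w$.

A batch of $w$ polynomials of degree $D$ costs $O(Dw^{\tau-2}+w^3)$. This follows
from Theorem \ref{th:repeat}(a) if $D\geq w^2$, and from Lemma \ref{le:glue}(a)
otherwise. There are at most $w^2+g/w$ batches, and the sum of their orders $Dw$ is
at most $n$. Altogether,
\[ e(A)=O\left(nw^{\tau-3}+w^5+gw^2+w^3\nu+n/w\right). \]
Since $w^5\mu\leq n/w$, this is $O(nw^{\tau-3})=O(n(\mu/n)^{(3-\tau)/6})$. Finally
$(3-\tau)/6>1/32$.
\end{pf}

\subsection{Generic eigenvalues}
Neither $\nu$ nor $g$ can be removed from Theorem \ref{th:general}. The
transcendence argument in the next proof is that of Ma-Zhan.

\begin{theorem}\label{th:lowgeneral}
Let $K$ have characteristic 0. Suppose that the distinct eigenvalues of $A$ are
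algebraically independent over $\mathbb Q$, and that $A$ has no elementary divisor
of degree 1 over $K$. Then
\[ e(A)\geq\max(\nu/2,\ g/3)\geq(\nu+g)/5 . \]
Consequently, a sequence of such matrices has $e(A)=o(n)$ if and only if
$\nu+g=o(n)$.
\end{theorem}
\begin{pf}
The matrix $A$ is invertible. Let $B$ be similar to $A$, with $n+e$ nonzero entries,
and let $\kappa$ be the number of components of its graph. Write $B=\Pi+E$, where
$\Pi$ keeps the $n$ entries of one nonzero term of the expansion of $\det B$. Then
$\nz(E)=e$.

No component is a single vertex, since this would give an elementary divisor of
degree 1. A component containing no entry of $E$ would thus be one cycle of $\Pi$, of
length at least 2, and would have trace 0. But its trace is a nonempty sum of
eigenvalues of $A$, which cannot vanish. Hence $\kappa\leq e$.

A diagonal similarity makes the $n-\kappa$ entries of a spanning forest equal to 1.
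The eigenvalues are algebraic over the field generated by the $e+\kappa$ other
nonzero entries. So $\nu\leq e+\kappa\leq2e$.

Each entry of $E$ lowers the number of components by at most one, so $\Pi$ has at
most $\kappa+e$ cycles. Each cycle is a cyclic matrix, hence
$\dim\ker(\Pi-\theta I)\leq\kappa+e$ for every $\theta$. As $\rank E\leq e$, we get
$g\leq\kappa+2e\leq3e$.

The last assertion follows from these bounds and Theorem \ref{th:general}.
\end{pf}

\subsection{Examples}
Let $Q=x^d+q_{d-1}x^{d-1}+\dots+q_0$ be the generic polynomial over
$K=\mathbb Q(q_0,\dots,q_{d-1})$, with $d\geq2$. Let $A$ be any matrix over $K$ with
characteristic polynomial $Q^w$, where $w\leq d^{1/12}$. Theorems \ref{th:repeat}
and \ref{th:lowgeneral} give
\[ d/2\leq e(A)=O_\varepsilon(d^{1+\varepsilon}). \]
So the exponent in Theorem \ref{th:repeat}(b) is the best possible. Since
$e(C_Q)=d-1$ (Ma-Zhan), this also shows that the least number of nonzero entries in
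a similarity class is not additive for direct sums of equal matrices.

Now take algebraically independent $\lambda_1,\dots,\lambda_t\in\mathbb C$. Let $A$
be the direct sum of $t$ copies of each $J_2(\lambda_i)$, so that $n=2t^2$ and
$\nu=g=t$. The Jordan form has $3n/2$ nonzero entries. By Theorem
\ref{th:lowgeneral}, a similar matrix that is block diagonal, with one block for
each eigenvalue or one block for each invariant factor, has at least $7n/6$. Yet
$n+O(n^{63/64})$ entries are enough, by Theorem \ref{th:general}. For large $t$, the
sparsest matrices of this class therefore respect neither of the two classical
decompositions.

\subsection{Limits of the results}
In characteristic 0, we have determined the least number of nonzero entries for a
Jordan block only to first order. Its excess lies between $\log_2(n+1)-1$ and
$O(\sqrt n\log^3n)$, and we do not know where. The exponent $1/32$ has not been
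optimized. The constructions are explicit, but we claim nothing about the size of the
entries or the conditioning of the change of basis.

\section{References}
\begin{itemize}
\item M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of
registers. SIAM J. Comput., 21:54-58, 1992.
\item A. Borodin, R. Moenck. Fast modular transforms. J. Comput. System Sci.,
8:366-386, 1974.
\item R.P. Brent, H.T. Kung. Fast algorithms for manipulating formal power series.
J. ACM, 25:581-595, 1978.
\item R.A. Brualdi, P. Pei, X. Zhan. An extremal sparsity property of the Jordan
canonical form. Linear Algebra Appl., 429:2367-2372, 2008.
\item H. Buhrman, R. Cleve, M. Kouck\'y, B. Loff, F. Speelman. Computing with a full
memory: catalytic space. Proc. STOC 2014, 857-866.
\item D.G. Cantor, E. Kaltofen. On fast multiplication of polynomials over arbitrary
algebras. Acta Informatica, 28:693-701, 1991.
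\item D.V. Chudnovsky, G.V. Chudnovsky. Approximations and complex multiplication
according to Ramanujan. In Ramanujan Revisited, Academic Press, 1988.
\item D. Coppersmith. Rapid multiplication of rectangular matrices. SIAM J. Comput.,
11:467-471, 1982.
\item F.M. Dopico, P.W. Lawrence, J. P\'erez, P. Van Dooren. Block Kronecker
linearizations of matrix polynomials and their backward errors. Numer. Math.,
140:373-426, 2018.
\item B. Eastman, I.-J. Kim, B.L. Shader, K.N. Vander Meulen. Companion matrix
patterns. Linear Algebra Appl., 463:255-272, 2014.
\item C. Ma, X. Zhan. Extremal sparsity of the companion matrix of a polynomial.
Linear Algebra Appl., 438:621-625, 2013.
\item M. Natonson, R. Wadhwa. Eigenvalue spectra and their sparsest matrix
representations. REU report, University of Michigan, 2024.
\item B. Parisse, M. Vaughan. Jordan normal and rational normal form algorithms.
arXiv, December 2004.
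\item M.S. Paterson, L.J. Stockmeyer. On the number of nonscalar multiplications
necessary to evaluate polynomials. SIAM J. Comput., 2:60-66, 1973.
\item San Jos\'e State University, Master's thesis no. 4741 (advisor W. So), 2016.\\
\verb|scholarworks.sjsu.edu/etd_theses/4741|
\item V. Strassen. Gaussian elimination is not optimal. Numer. Math., 13:354-356,
1969.
\end{itemize}

\end{document}
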